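# Score evaluations can replace low-rank features without loss when scores are Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner can be guided by features of the problem instance, or by the scores of a few candidate solutions tried on it. We ask how much the second, *score-space*, approach gives up. We assume a finite library of candidates with jointly Gaussian scores and exact evaluations, and we measure the expected score of the returned candidate.

When the score distribution is known, $O(d^2/\log d)$ evaluations do at least as well as the best single choice based on any representation whose predicted score vectors span $d$ dimensions. There is no error term, the budget depends only on $d$, and its order is optimal. A guide that takes $d$ *adaptive* linear measurements can be matched to within $\varepsilon$ times the largest standard deviation by $\mathrm{poly}(d,\log(1/\varepsilon))$ evaluations. In that setting no budget depending only on $d$ gives zero loss. When the distribution must be learned from past scores, about twice the budget keeps both guarantees up to an additional error of the same form, with a training set polynomial in the budget, $\log(1/\varepsilon)$ and the logarithm of the library size. Our bounds count evaluations and training instances, not computation.

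## 1. Introduction

A task and motion planner runs much faster when it is given a good constraint, such as which grasp or base pose to use. The usual way to learn such advice is to describe each problem instance by features and predict a constraint from them. Kim, Wang, Kaelbling and Lozano-Pérez (2018) proposed doing without features. Their algorithm, BOX, tries constraints from a library, observes the scores of the resulting plans, and chooses what to try next from a Gaussian model fitted to past scores.

Their case for this representation is that scores can stand in for anything a designer might have measured. This is not obvious, even for Gaussian scores. A feature may decide which constraint is best while being almost uncorrelated with each individual score. Three questions arise: (1) can a bounded number of evaluations replace a given set of features, (2) can they replace sensing that is chosen adaptively, and (3) does the answer survive when the model is learned?

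One might expect an error term, since scores generally determine the features only approximately. However, the variation that hides a feature also makes candidates differ, and a planner that tries two candidates keeps the better one. We show that after a suitable set of probes, this gain pays for the whole cost of not knowing the features.

For exact evaluations of Gaussian scores, we make the following contributions.

- **Fixed representations.** With a known distribution, two rounds and $360d^2+2$ evaluations match or beat the best single choice from every representation of rank $d$. The least budget that always suffices is $\Theta(d^2/\log d)$.
- **Adaptive sensing.** With a known distribution, any $d$ adaptive linear measurements can be replaced by a number of evaluations polynomial in $d$ and in the *logarithm* of the inverse accuracy.
- **Learning.** Running the estimated optimal policy twice competes with the true optimal policy. The training set needs to grow only with the squared logarithm of the inverse accuracy.
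- **Limits.** Zero loss is impossible against two adaptive measurements. For bounded non-Gaussian scores, even a constant loss can require exponentially many evaluations.

## 2. Related work

Features have been used to predict goals and trajectories (Dragan et al., 2011; Jetchev and Toussaint, 2013) and to order a library of actions (Dey et al., 2012). Describing an instance by the performance of a few candidates is known in meta-learning as landmarking (Pfahringer et al., 2000). The closest work to ours is Kim et al. (2018), whose model we adopt. Their analysis does not compare score space with feature-based guides.

Most analyses of Bayesian optimization compare with the best element of the domain (Srinivas et al., 2010). That comparison needs a restriction on the covariance or the library size, since a large library of independent scores cannot be searched quickly. Our comparison needs neither. For learned priors, Wang, Kim and Kaelbling (2018) give bounds whose estimation terms decay as the inverse square root of the training set size. Simchowitz et al. (2021) bound the loss by the total variation distance between priors. Our learning result obtains a polylogarithmic dependence on accuracy by spending more evaluations. Trading knowledge for a modest extra resource is in the spirit of Bulow and Klemperer (1996).

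Information-based complexity asks when function values are as powerful as arbitrary linear measurements (Novak and Woźniakowski, 2010; Krieg and Ullrich, 2026). For average-case $L_2$ approximation under Gaussian measures, they are comparable up to factors in error and budget (Lu and Wang, 2021). We study optimization, and we know of no earlier comparison with zero loss.

Our main tool is related to the pinning lemma, which reduces correlations by conditioning (Montanari, 2008; Raghavendra and Tan, 2012). Eldan (2020) and El Alaoui and Montanari (2021) give versions with Gaussian noise. We need a version that is sparse, uniform over the library, and relative to the *remaining* variances. Its proof adds a sparsity penalty to the Gaussian information bottleneck objective of Chechik et al. (2005). We also use posterior resampling, as in Russo and Van Roy (2016), and the gap-shrinking argument for greedy algorithms (Nemhauser et al., 1978).

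## 3. Problem formulation

Let $\Theta$ be a library of $m\ge2$ constraints. A random problem instance has a score vector $J\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ may be singular. Put $\sigma^2=\max_\theta\Sigma_{\theta\theta}$. We write

$$J_\theta=\mu_\theta+\langle a_\theta,g\rangle,\qquad g\sim\mathcal N(0,I_D),$$

where $D$ is any finite dimension. Logarithms are natural, and $Z$ denotes a standard normal variable.

A *score policy* with budget $k$ evaluates at most $k$ constraints, possibly adaptively and at random. It observes their scores exactly and returns the best one. Let $V_k$ be the largest expected score of such a policy. Backward induction attains $V_k$ using only $\mu$ and $\Sigma$.

### 3.1 Guides that use features or sensors

A *representation* is any random variable $\phi$ defined on problem instances. The best single choice based on it has value

$$U(\phi)=\mathbb E\max_\theta\mathbb E[J_\theta\mid\phi].$$

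We say that $\phi$ has *rank at most $d$* if the vector $\mathbb E[J\mid\phi]$ lies almost surely in an affine subspace of dimension $d$. Any $d$ features that are jointly Gaussian with the scores qualify. So does an image for which the true expected scores are affine in some $d$-dimensional embedding. That embedding may be nonlinear and non-Gaussian.

A *$d$-sensor guide* reads $d$ values $\langle u_1,g\rangle,\dots,\langle u_d,g\rangle$, choosing each $u_s$ after seeing the earlier readings. It then names a constraint. Let $W_d$ be the supremum of the expected scores of such guides. A score is itself a sensor reading. Hence this class includes guides that read jointly Gaussian features and then run Bayesian optimization, using $d$ readings in total.

### 3.2 Illustrative examples

Let $J_\pm=\pm z+Y_\pm$, where $z,Y_+,Y_-$ are independent standard normals. The feature $z$ has value $\sqrt{2/\pi}$ and cannot be recovered from the scores. Yet evaluating both constraints gives $\sqrt{3/\pi}$. The difficulty is to obtain this effect in an arbitrarily large library, where almost nothing can be evaluated.

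Next let the scores be independent, and let $\phi$ be the index of the best constraint. This single number is worth more than any budget independent of $m$. For this reason we measure representations by rank rather than by their number of coordinates.

## 4. Theoretical analysis of score-space guidance

We give the main theorem first, followed by the results on sensing and learning. The upper bounds are proved in the appendix.

**Theorem 1.** *Let the scores be Gaussian with known $\mu$ and $\Sigma$, and let $d\ge1$.*

*(a) There is a score policy whose expected score is at least $U(\phi)$ for every representation $\phi$ of rank at most $d$. It evaluates a fixed set of at most $360d^2$ constraints and then two more.*

*(b) For $d\ge2$, the same holds for a two-round policy with budget $C_0d^2/\log d$, where $C_0$ is a universal constant.*

*(c) If $k\ge 1$ and $k\log k\le d^2/80$, there are Gaussian scores and a representation of rank $d$ with $V_k<U(\phi)$.*

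So the worst-case price of a rank-$d$ representation is $\Theta(d^2/\log d)$ evaluations. The library size, the means and the spectrum of $\Sigma$ play no role. The policy never observes a feature. Its first round is a *probe set*, and its second is the batch with the largest posterior expected maximum.

The proof has two steps. First, we find probes after which the features explain only a small fraction of the remaining variance of every score difference. Second, we show that trying a few candidates is then worth more than being told the features.

**Theorem 2.** *Let the scores be Gaussian with known $\mu$ and $\Sigma$. Let $d\ge1$, $\varepsilon\in(0,1)$ and $L=\lceil\log(3d/\varepsilon)\rceil$. For a universal constant $C_1$,*

$$V_k\ \ge\ W_d-\varepsilon\sigma\qquad\text{whenever}\qquad k\ge C_1d^3(d+L)L^3 .$$

Here the score policy imitates the guide one reading at a time. The error of the imitation is proportional to how far the guide moves from the currently best constraint. We bound that distance by the guide's own gain, so each imitation closes half of the remaining gap, up to an exponentially small term.

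Now suppose that $\mu$ and $\Sigma$ are unknown. As in BOX, we are given a score matrix whose $n$ rows are independent copies of $J$.

> **Algorithm 1** (input: the score matrix and a block length $K$)
>
> 1. Compute the sample mean $\hat\mu$ and sample covariance $\hat\Sigma$.
> 2. Evaluate a constraint $\theta_0$ that maximizes $\hat\mu_\theta$.
> 3. Do the following twice. Condition $\mathcal N(\hat\mu,\hat\Sigma)$ on all scores seen so far. Run the $K$-evaluation policy that, under this model, maximizes the expected best score seen.
> 4. Return the best constraint seen.

**Theorem 3.** *Let the scores be Gaussian, $K\ge1$ and $\varepsilon,\delta\in(0,1)$. Suppose, for a universal constant $C_2$, that*

$$n\ge C_2\big(K+\log\tfrac1\varepsilon\big)^2\big(K\log m+\log\tfrac1\delta\big).$$

*With probability at least $1-\delta$ over the score matrix, Algorithm 1 has expected score at least $V_K-\varepsilon\sigma$. It uses at most $2K+1$ evaluations.*

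Take $K=360d^2+2$. Then an algorithm that sees nothing but scores comes within $\varepsilon\sigma$ of every rank-$d$ representation, even one used with the true model. Its budget does not depend on $\varepsilon$. Taking $K$ from Theorem 2 instead gives a loss of at most $2\varepsilon\sigma$ against every $d$-sensor guide.

## 5. Constructing a probe set

Exact probes may reduce the variances of the features and the scores together, leaving their correlations large. We therefore allow the analysis to blur the probes. Write $P_A$ for the orthogonal projector onto the span of $A$.

**Lemma 4.** *Let $X\subset\mathbb R^D$ be finite, let $\mathcal V\subset\mathbb R^D$ be a subspace of dimension at most $d$, and let $0<\rho\le1$. There are a set $A\subseteq X$ with $|A|\le20d/\rho^2$ and a symmetric matrix $C$ with $I-P_A\preceq C\preceq I$ such that*

$$(x^\top Cv)^2\le\rho^2\,(x^\top Cx)(v^\top Cv)\qquad\text{for all }x\in X,\ v\in\mathcal V. \tag{1}$$

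The matrix $C$ is a posterior covariance that the probes can realize. Let $e$ be an independent standard Gaussian vector, and set

$$\hat g=(I-C)g+(C-C^2)^{1/2}e .$$

Since $I-C=(I-C)P_A$, this vector can be computed from $e$ and the values $\langle x,g\rangle$ for $x\in A$. Both $\operatorname{Var}(\hat g)$ and $\operatorname{Cov}(g,\hat g)$ equal $I-C$. Enlarging the probability space if necessary, we can therefore write

$$g=\hat g+C^{1/2}h,\qquad h\sim\mathcal N(0,I)\text{ independent of }\hat g. \tag{2}$$

To choose the probes and their noise levels, we nearly maximize

$$(\text{information about the features})-\lambda\,(\text{total information})-\lambda'\,(\text{number of probes}),$$

with $\lambda$ and $\lambda'$ of order $\rho^2$. If (1) fails, adding a probe improves this objective. If there are too many probes, deleting or blurring one improves it.

## 6. Hard domains

Three constructions show which parts of the results cannot be improved.

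### 6.1 Weak signals: proof of Theorem 1(c)

Let $\Theta=\{\pm1\}^d$ and $J_\theta=\alpha\langle\theta,z\rangle+Y_\theta$. Here the coordinates of $z$ and all the $Y_\theta$ are independent standard normals. Then $U(z)=\alpha d\sqrt{2/\pi}$.

We may assume that a score policy never repeats a constraint. The values $Y_\theta$ that it meets are then independent standard normals. So its output $\hat\theta$ satisfies $\mathbb EY_{\hat\theta}\le\sqrt{2\log k}$.

The posterior covariance of $z$ is $C=(I+\alpha^2\sum_t\theta_t\theta_t^\top)^{-1}$. The posterior mean $\hat z$ therefore satisfies $\mathbb E|\hat z|^2=\mathbb E\operatorname{tr}(I-C)\le\alpha^2dk$. Since $\mathbb E\langle\hat\theta,z\rangle\le\sqrt d\,\mathbb E|\hat z|$,

$$V_k\le\alpha^2d\sqrt k+\sqrt{2\log k}.$$

With $\alpha=0.4/\sqrt k$, we get $U(z)-V_k\ge0.159\,d/\sqrt k-\sqrt{2\log k}$. This is positive when $k\log k\le d^2/80$. ∎

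### 6.2 Rare opportunities

**Proposition 5.** *For every $k\ge1$ there are Gaussian scores with $\max_\theta\mu_\theta=0$ and $W_2>2V_k$.*

*Proof.* Let $M=3k$, and let $\xi,e_1,\dots,e_M$ be independent standard normals. For small $\rho>0$ and $1\le t\le M$, define

$$Z_t=\rho\xi+\sqrt{1-\rho^2}\,e_t,\qquad J_t=s_t(Z_t-4t/\rho),\qquad J_0=0 .$$

Choose $s_t>0$ so that $\mathbb E(J_t)_+=1$, and let $\mathbb Q_t$ be the probability measure with density $(J_t)_+$.

Let $\rho\to0$. Under $\mathbb Q_t$, the overshoot $Z_t-4t/\rho$ has density proportional to $xe^{-4tx/\rho-x^2/2}$ on $x>0$. Hence $\rho Z_t\to4t$ in probability. The change of measure does not affect conditional laws given $Z_t$, which has two consequences. First, $\xi$ converges in law to $\mathcal N(4t,1)$. Second, $(Z_u)_{u\ne t}$ has conditional means $\rho^2Z_t\to0$ and conditional covariance tending to $I$. The total variation distance between its laws under $\mathbb Q_t$ and $\mathbb P$ thus tends to zero.

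Consider the guide that reads $\xi$ and looks for a $t$ with $|\xi-4t|<2$. If it finds one, it reads $Z_t$ and names the better of $0$ and $t$. Otherwise it names $0$. Its value is $\sum_t\mathbb Q_t(|\xi-4t|<2)$, whose limit exceeds $0.95M$.

A score policy has value at most $\sum_t\mathbb Q_t(t\text{ is evaluated})$. Whether $t$ is evaluated depends only on the other scores and the policy's random seed. So, uniformly over policies, this sum is at most $\sum_t\mathbb P(t\text{ is evaluated})+o(1)\le k+o(1)$. ∎

Thus the error term in Theorem 2 cannot be removed. The same example shows that Theorem 1 does not extend to a feature-based guide that may try two constraints and keep the better.

### 6.3 Non-Gaussian scores

**Proposition 6.** *For every $d$ there are scores in $[-3,3]$ and a representation $\phi$ of rank $d$ such that $U(\phi)=1$ and $V_k\le\frac14+6ke^{-d/128}$ for all $k$.*

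*Proof.* Let $\phi$ be uniform on $\Theta=\{\pm1\}^d$, and let $T$ be an independent uniform subset of the coordinates. Put $u=\frac2d\sum_{i\in T}\theta_i\phi_i$ and $v=\frac2d\sum_{i\notin T}\theta_i\phi_i$. Write $[u]$ for $u$ clipped to $[-\frac14,\frac14]$, and set

$$J_\theta=f(u,v)=\begin{cases}[u]&\text{if }|v|\le\frac14,\\ u+v-[v]&\text{if }|u|\le\frac14<|v|,\\ (u+v)/2&\text{otherwise.}\end{cases}$$

In every case $f(u,v)+f(v,u)=u+v$. Complementing $T$ swaps $u$ and $v$, so $\mathbb E[J_\theta\mid\phi]=\langle\theta,\phi\rangle/d$ and $U(\phi)=1$.

Fix $T$, the coordinates of $\phi$ in $T$, and the policy's seed. If every answer were $[u]$, the policy would evaluate a fixed list of at most $k$ constraints. By Hoeffding's inequality, all of them have $|v|\le\frac14$, except with probability at most $2ke^{-d/128}$. When they do, the true run follows this list and scores at most $\frac14$. ∎

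## 7. Discussion and future work

Under the Gaussian model of BOX, a designer who gives up rank-$d$ features can recover their whole value with a number of evaluations that depends only on $d$. Proposition 6 shows that this depends on the Gaussian assumption and does not follow from low rank alone.

### 7.1 Computation and noise

We do not give a polynomial-time algorithm. Finding a probe set that competes with all representations involves a search, and Algorithm 1 uses backward induction. We make no claim about the upper-confidence rule in BOX itself. Our proofs also need exact evaluations, as a deterministic planner provides.

### 7.2 Exponents

The order of the budget in Theorem 1 is optimal. We do not claim this for the exponents in Theorems 2 and 3. It would also be useful to identify non-Gaussian families that admit a lossless comparison.

## Appendix A: Proofs in Sections 4 and 5

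We use three standard facts.

- **Chi-square tail** (Laurent and Massart, 2000). For $L>0$, $\Pr(\chi^2_d>d+2\sqrt{dL}+2L)\le e^{-L}$.
- **Sudakov minoration** (Vershynin, 2018, Chapter 7). There is a universal $\kappa>0$ with the following property. If $r_1,\dots,r_N$ are pairwise at distance at least $\Delta$ and $h$ is standard Gaussian, then $\mathbb E\max_i\langle r_i,h\rangle\ge\kappa\Delta\sqrt{\log N}$.
- **Sample moments** (Vershynin, 2018, Chapter 4). Let $0<\eta\le\frac12$, and let $n$ be at least a universal constant times $\eta^{-2}(s+\log(1/\delta))$. With probability at least $1-\delta$, the sample mean and covariance of $n$ standard Gaussian vectors in $\mathbb R^s$ are within $\eta$ of $0$ and $I$, in Euclidean and operator norm respectively.

### A.1 The probe set

*Proof (Lemma 4).* Assume $\mathcal V\ne\{0\}$, and put $\eta=\rho^2/20$. We first perturb $\mathcal V$. For $\delta\in(0,1)$, work in $\mathbb R^D\oplus\mathcal V$ and identify $x$ with $(x,0)$. Let

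$$\mathcal V_\delta=\{(\sqrt{1-\delta^2}\,v,\ \delta v):v\in\mathcal V\},$$

and let $Q$ be the projector onto $\mathcal V_\delta^\perp$. Then $|Qx|^2\ge\delta^2|x|^2$ for all $x\in\mathbb R^D$.

For weights $w\in[0,\infty)^X$, let $B$ be the matrix with columns $\sqrt{w_x}\,x$. Put $G=B^\top B$ and $G'=B^\top QB$, and define

$$\Psi(w)=(1-8\eta)\log\det(I+G)-\log\det(I+G')-3\eta\,|\operatorname{supp}w| .$$

We have $\delta^2G\preceq G'\preceq G$ and $\operatorname{rank}(G-G')\le d$. Hence $\Psi\le d\log\delta^{-2}$. Fix $w$ with $\Psi(w)>\sup\Psi-\eta$. No change of weights can then increase $\Psi$ by $\eta$ or more.

Define

$$\tilde C=(I+BB^\top)^{-1},\qquad s_x=x^\top\tilde Cx,\qquad s'_x=x^\top Q(I+QBB^\top Q)^{-1}Qx .$$

Adding $t$ to $w_x$ changes the two log determinants by $\log(1+ts_x)$ and $\log(1+ts'_x)$.

The matrix $\tilde C$ is the covariance of a standard Gaussian vector after each $x$ in the support is observed with noise variance $1/w_x$. Thus $s_x$ is the posterior variance along $x$. The number $s'_x$ is that variance when the projection onto $\mathcal V_\delta$ is also known. By Gaussian regression,

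$$s_x-s'_x=\max_{0\ne v\in\mathcal V_\delta}\frac{(x^\top\tilde Cv)^2}{v^\top\tilde Cv}. \tag{3}$$

*The correlations are small.* Suppose that $s_x-s'_x>\rho^2s_x$ for some $x$. Adding $1/s_x$ to $w_x$ increases $\Psi$ by at least

$$(1-8\eta)\log2-\log(2-\rho^2)-3\eta\ \ge\ \rho^2/2-8\eta\log2-3\eta\ >\ \eta .$$

This is impossible, so $s_x-s'_x\le\rho^2s_x$ for every $x\in X$.

*The support is small.* Put $\ell_x=w_xs_x$ and $\ell'_x=w_xs'_x$. These are the diagonal entries of $G(I+G)^{-1}$ and $G'(I+G')^{-1}$. Thus $0\le\ell'_x\le\ell_x<1$, and

$$\sum_x(\ell_x-\ell'_x)=\operatorname{tr}\big[(I+G')^{-1}-(I+G)^{-1}\big]\le d,$$

because the matrix in brackets has rank at most $d$ and norm at most one.

Suppose that some $x$ in the support has $\ell_x-\ell'_x\le\eta$. If $\ell_x\le\frac12$, setting $w_x=0$ increases $\Psi$ by

$$-8\eta\log(1-\ell_x)-\log\frac{1-\ell'_x}{1-\ell_x}+3\eta\ \ge\ -2\eta+3\eta=\eta .$$

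If $\ell_x>\frac12$, halving $w_x$ increases $\Psi$ by

$$-8\eta\log(1-\ell_x/2)-\log\frac{2-\ell'_x}{2-\ell_x}\ \ge\ 2\eta-\eta=\eta .$$

Both are impossible. Hence $A=\operatorname{supp}w$ has at most $d/\eta$ elements.

*Removing the perturbation.* We have $\tilde C=C_\delta\oplus I$ with $I-P_A\preceq C_\delta\preceq I$. By (3), for $x\in X$ and $v\in\mathcal V$,

$$(1-\delta^2)(x^\top C_\delta v)^2\le\rho^2(x^\top C_\delta x)\big[(1-\delta^2)v^\top C_\delta v+\delta^2|v|^2\big].$$

Let $\delta\to0$ along a sequence on which $A$ is constant and $C_\delta$ converges. The limit satisfies (1). ∎

### A.2 Fixed representations

**Lemma 7.** *Let $h$ be standard Gaussian and let $P$ be an orthogonal projector of rank at most $d$. Let $\nu_\theta$ be real numbers and $r_\theta$ vectors such that $|P(r_\theta-r_{\theta'})|\le\rho|r_\theta-r_{\theta'}|$ for all $\theta,\theta'\in\Theta$. Then*

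$$\mathbb E\max_{\theta\in\Theta}\big(\nu_\theta+\langle r_\theta,Ph\rangle\big)\ \le\ \max_{1\le|B|\le N}\mathbb E\max_{\theta\in B}\big(\nu_\theta+\langle r_\theta,h\rangle\big)$$

*in each of the following cases, where $c_0>0$ and $d_0$ are universal:*

*(a) $N=2$ and $\rho^2=1/(9d)$;*

*(b) $N=d\ge d_0$ and $\rho^2=c_0(\log d)/d$.*

*Proof.* Let $\theta_0$ maximize $\nu_\theta$. Subtracting $(\nu_{\theta_0},r_{\theta_0})$ from every pair $(\nu_\theta,r_\theta)$ changes both sides equally. So assume $r_{\theta_0}=0$ and $\nu_\theta\le\nu_{\theta_0}=0$.

Let $\Gamma$ be the right side, let $F\ge0$ be the maximum on the left, and put $T=\rho|Ph|$. Then $\langle r_\theta,Ph\rangle\le T|r_\theta|$.

Let $\gamma$ be the standard normal density. Take $B=\{\theta_0,\theta\}$, and use $\nu_\theta\le0$ and $\Pr(Z>t)\le\gamma(t)/t$. For every $t>0$,

$$\Gamma\ \ge\ \mathbb E(\nu_\theta+|r_\theta|Z)_+\ \ge\ \nu_\theta\Pr(Z>t)+|r_\theta|\gamma(t)\ \ge\ \frac{\gamma(t)}t\big(\nu_\theta+t|r_\theta|\big). \tag{4}$$

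Setting $t=T$ gives the first bound below, which is trivial when $T=0$. Letting $t\to0$ in the third expression of (4) gives the second.

$$F\le\sqrt{2\pi}\,\Gamma\,Te^{T^2/2},\qquad |r_\theta|\le\sqrt{2\pi}\,\big(\Gamma+|\nu_\theta|/2\big). \tag{5}$$

(a) A Gaussian change of scale and Bernoulli's inequality give

$$\mathbb E\,Te^{T^2/2}\le\rho\sqrt d\,(1-\rho^2)^{-(d+1)/2}\le\tfrac13\cdot\tfrac98 .$$

Since $\frac38\sqrt{2\pi}<1$, we obtain $\mathbb EF\le\Gamma$.

(b) Take $c_0=\min(\kappa^2/256,\,1/16)$. By (5) we may assume $\Gamma>0$. Split the library into layers

$$\Theta_j=\{\theta:\ 2^j\Gamma\le\Gamma-\nu_\theta<2^{j+1}\Gamma\},\qquad j\ge0,$$

and put $\Delta_j=2^{j+1}\Gamma/(\kappa\sqrt{\log d})$.

Suppose that $d$ members of $\Theta_j$ had vectors pairwise at distance at least $\Delta_j$. By Sudakov minoration their expected maximum would exceed $\Gamma$, contradicting the definition of $\Gamma$. So each layer contains a $\Delta_j$-net of fewer than $d$ points.

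Let $E$ be the event that $|Ph|\le2\sqrt d$ and that $\langle r_\theta,Ph\rangle\le2^j\Gamma/4$ for every net point $\theta$ of every layer with $2^j\le d^2$. By (5), such a point has $|Pr_\theta|\le6\rho\,2^j\Gamma$. A union bound gives

$$\Pr(E^c)\le e^{-d/2}+d\,(2\log_2d+1)\,e^{-1/(1152\rho^2)}=e^{-\Omega(d/\log d)} .$$

Suppose that $E$ holds. If $\theta\in\Theta_j$ and $2^j\le d^2$, comparison with the nearest net point gives

$$\nu_\theta+\langle r_\theta,Ph\rangle\le(\Gamma-2^j\Gamma)+2^j\Gamma/4+2\rho\sqrt d\,\Delta_j\le\Gamma-2^j\Gamma/2\le\Gamma/2 .$$

In the remaining layers, $\nu_\theta\le-d\Gamma$. Apply (4) with $t=4\sqrt{c_0\log d}\ge2T$. For large $d$ it gives

$$\nu_\theta+t|r_\theta|\le\sqrt{2\pi}\,t\,d^{8c_0}\,\Gamma\le d\Gamma .$$

Therefore $\nu_\theta+T|r_\theta|\le(\nu_\theta+d\Gamma)/2\le0$. We have shown that $F\le\Gamma/2$ on $E$.

Finally, (5) gives, for large $d$,

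$$\mathbb EF^2\le2\pi\Gamma^2\rho^2d\,(1-2\rho^2)^{-d/2-1}\le d\,\Gamma^2 .$$

By Cauchy–Schwarz, $\mathbb EF\le\Gamma/2+\Gamma\sqrt{d\Pr(E^c)}\le\Gamma$ for large $d$. ∎

*Proof (Theorem 1(a) and (b)).* We may assume $\Sigma\ne0$. Write $J=\mu+\mathbf Ag$ with $\mathbf A$ injective, so that $g$ is a linear function of $J-\mu$. If $\phi$ has rank at most $d$, then $\mathbb E[g\mid\phi]$ lies in an affine subspace $\mathcal V$ of dimension at most $d$. This subspace contains the mean $0$, so it is linear. Thus $\mathbb E[J\mid\phi]=\mathbb E[\mu+\mathbf AP_{\mathcal V}g\mid\phi]$, and Jensen's inequality gives $U(\phi)\le U(P_{\mathcal V}g)$.

By compactness, some subspace $\mathcal V$ of dimension at most $d$ maximizes $U(P_{\mathcal V}g)$. It suffices to compete with this one.

Apply Lemma 4 to $\mathcal V$ and $X=\{a_\theta-a_{\theta'}:\theta,\theta'\in\Theta\}$. Each element of $A$ costs two evaluations, so at most $40d/\rho^2$ fixed evaluations produce $\hat g$. By (2),

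$$J_\theta=\nu_\theta+\langle r_\theta,h\rangle,\qquad\nu_\theta=\mu_\theta+\langle a_\theta,\hat g\rangle,\qquad r_\theta=C^{1/2}a_\theta .$$

Let $P$ be the projector onto $C^{1/2}\mathcal V$. Given $\hat g$, knowing $P_{\mathcal V}g$ is equivalent to knowing $Ph$. More information cannot lower $U$, so

$$U(P_{\mathcal V}g)\le U(\hat g,Ph)=\mathbb E\max_\theta\big(\nu_\theta+\langle r_\theta,Ph\rangle\big).$$

Inequality (1) is exactly the hypothesis of Lemma 7. Apply that lemma conditionally on $\hat g$, and evaluate the maximizing batch $B$. The expected best score is at least $U(P_{\mathcal V}g)$. Choosing the batch optimally from the exact probe scores, instead of from $\hat g$, can only help.

Case (a) of the lemma uses at most $360d^2+2$ evaluations. Case (b) uses at most $40d^2/(c_0\log d)+d$. For $2\le d<d_0$, use case (a) and enlarge $C_0$. ∎

### A.3 Adaptive sensing

Let $R_k$ be the optimal value when a policy makes at most $k$ evaluations and may then name any constraint. Then $R_k\le V_{k+1}$. Backward induction attains $R_k$ measurably in the mean vector, so bounds on $R_k$ can be applied to conditional problems and averaged.

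**Lemma 8.** *Let $|a_\theta|\le c_\theta\le\bar c$ for all $\theta$, and let $\theta^*$ be the output of a $d$-sensor guide. For $0<\rho\le1$, $t>0$ and $k=d\lfloor20/\rho^2\rfloor$,*

$$R_k\ge\mathbb EJ_{\theta^*}-\rho d\,\big(t\,\mathbb Ec_{\theta^*}+\bar c\,e^{-t^2/2}\big).$$

*Proof.* We use induction on $d$. The case $d=0$ is immediate. By conditioning on its seed, we may take the guide to be deterministic.

Let $u$ be its first sensor. Apply Lemma 4 to $X=\{a_\theta\}$ and $\mathcal V=\operatorname{span}(u)$. At most $\lfloor20/\rho^2\rfloor$ evaluations give $g=\hat g+C^{1/2}h$.

Let $w=C^{1/2}u/|C^{1/2}u|$, or $w=0$ if $C^{1/2}u=0$. Put $\xi=\langle w,h\rangle$ and $\beta_\theta=\langle C^{1/2}a_\theta,w\rangle$. By (1), $|\beta_\theta|\le\rho c_\theta$.

Draw an independent standard normal $\tilde\xi$, and let $\tilde\theta$ be the output of the guide on

$$\tilde g=\hat g+C^{1/2}\big(h+(\tilde\xi-\xi)w\big).$$

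The vector $\tilde g$ is standard Gaussian and independent of $\xi$. Hence $\tilde\theta$ has the law of $\theta^*$, and $\mathbb E[\beta_{\tilde\theta}\xi]=0$. Using $\mathbb E\big[|Z|\mathbf 1_{|Z|>t}\big]\le e^{-t^2/2}$, we get

$$\mathbb EJ_{\tilde\theta}=\mathbb EJ_{\theta^*}-\mathbb E[\beta_{\tilde\theta}\tilde\xi]\ \ge\ \mathbb EJ_{\theta^*}-\rho\big(t\,\mathbb Ec_{\theta^*}+\bar c\,e^{-t^2/2}\big).$$

Given $(\hat g,\tilde\xi)$, the first reading $\langle u,\tilde g\rangle$ is known. Every later reading is a known affine function of $h$. So $\tilde\theta$ is the output of a $(d-1)$-sensor guide for the conditional problem. The vectors of that problem are $C^{1/2}a_\theta$, which have norm at most $c_\theta$. Apply the induction hypothesis and average. ∎

**Lemma 9.** *For $d,L\ge1$ there is a budget $K_1=O\big(d^3(d+L)L^2\big)$, depending only on $d$ and $L$, such that every Gaussian problem satisfies*

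$$R_{K_1}\ge\tfrac12\big(W_d+\max_\theta\mu_\theta\big)-\sigma e^{-L}.$$

*Proof.* Spend one evaluation on a constraint $\theta_0$ of largest mean, and work with the scores $J_\theta-J_{\theta_0}$. This shifts all values by $\mu_{\theta_0}$. Now $a_{\theta_0}=0$, $\mu_\theta\le\mu_{\theta_0}=0$ and $|a_\theta|\le2\sigma$.

Let $\Gamma\ge0$ be the value of $W_d$ in this problem, and fix a deterministic guide of value at least $\frac34\Gamma$. By adding unused coordinates and applying Gram–Schmidt, we may take its sensors to be orthonormal on every run. Its readings then form a vector $z\sim\mathcal N(0,I_d)$, and the posterior mean of $g$ is $\bar g(z)=\sum_sz_su_s$. We may also assume that its output $\theta(z)$ maximizes the posterior mean score. Comparing with $\theta_0$ gives

$$\langle a_{\theta(z)},\bar g(z)\rangle\ge|\mu_{\theta(z)}|. \tag{6}$$

Put $M=\sqrt{dL}+L\ge2$ and $\lambda=(1+1/M)^{-1/2}$. Consider a second guide that multiplies each reading by $\lambda$ before passing it to the first. The passed readings are $y\sim\mathcal N(0,\lambda^2I_d)$, and the true posterior mean of $g$ is $\bar g(y)/\lambda$. This guide has value at most $\Gamma$. So (6) gives

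$$\Gamma\ge(\lambda^{-1}-1)\,\mathbb E|\mu_{\theta(y)}|\ge\frac{0.4}M\,\mathbb E|\mu_{\theta(y)}| .$$

On the set $E=\{x:|x|^2\le d+2M\}$, the ratio of the density of $y$ to that of $z$ is

$$(1+1/M)^{d/2}e^{-|x|^2/(2M)}\ge e^{-1-d/(4M^2)}\ge e^{-5/4}.$$

Hence $\mathbb E\big[|\mu_{\theta(z)}|\mathbf 1_{z\in E}\big]\le9M\Gamma$. The chi-square tail bound gives $\Pr(z\notin E)\le e^{-L}$.

A guide can read $J_\theta$ and name the better of $\theta$ and $\theta_0$. As in (5), this shows that $|a_\theta|\le\sqrt{2\pi}\,(\Gamma+|\mu_\theta|/2)$. Combining these bounds,

$$\mathbb E|a_{\theta(z)}|\le13M\Gamma+2\sigma e^{-L}.$$

Apply Lemma 8 with $c_\theta=|a_\theta|$, $\bar c=2\sigma$, $t=\sqrt{2L}$ and $\rho=1/(52\,dtM)$. The loss is at most $\Gamma/4+\sigma e^{-L}$, which leaves a value of at least $\Gamma/2-\sigma e^{-L}$. The number of evaluations is at most $1+20d/\rho^2=O\big(d^3(d+L)L^2\big)$. ∎

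*Proof (Theorem 2).* Run $2L$ phases. In each phase, use the policy attaining $R_{K_1}$ for the current posterior. Every posterior is a Gaussian problem with variances at most $\sigma^2$.

After $j$ phases, let $M_j$ be the largest posterior mean and let $W^{(j)}$ be the posterior value of $W_d$. Any guide for the prior can also be run on the posterior, so $\mathbb EW^{(j)}\ge W_d$. Lemma 9 gives

$$\mathbb EM_{j+1}\ge\tfrac12\big(W_d+\mathbb EM_j\big)-\sigma e^{-L}.$$

Initially $W_d-M_0\le\sigma\sqrt d$, because a guide with orthonormal sensors has $\mathbb E|\bar g(z)|=\mathbb E|z|\le\sqrt d$. Therefore

$$W_d-\mathbb EM_{2L}\le4^{-L}\sigma\sqrt d+2\sigma e^{-L}\le3d\sigma e^{-L}\le\varepsilon\sigma .$$

Finish by evaluating the constraint of largest posterior mean. The total budget is $2LK_1+1$. ∎

### A.4 Learning from the score matrix

*Proof (Theorem 3).* Put $s=3K+1$, $R^2=C_3\big(s+\log(1/\varepsilon)\big)$ and $\eta=c_3/R^2$. Here $C_3$ is a large universal constant and $c_3$ is a small one.

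For each $S\subseteq\Theta$ with $|S|\le s$, let $y_S$ be the vector $J_S-\mu_S$, whitened on the range of its covariance. Apply the sample moment bound with a union bound over $S$. With probability at least $1-\delta$, every $y_S$ has sample mean within $\eta$ of $0$ and sample covariance within $\eta$ of $I$. Fix such a score matrix. The true and estimated laws of each $J_S$ then have the same support. Write $\hat{\mathbb E}$ for expectation under $\mathcal N(\hat\mu,\hat\Sigma)$.

Let $B_1$ and $B$ be the best scores of Algorithm 1 after its first and second blocks. Let $H$ be the larger of $J_{\theta_0}$ and the result of the true optimal $K$-evaluation policy on the same instance. Then $\mathbb EH\ge V_K$. We take all these policies to be deterministic.

*The estimated model.* Optimality of the first block gives $\hat{\mathbb E}B_1\ge\hat{\mathbb E}H$. The second block could run the policy that defines $H$, so

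$$\hat{\mathbb E}B\ \ge\ \hat{\mathbb E}B_1+\hat{\mathbb E}(H-B_1)_+\ \ge\ \hat{\mathbb E}H+\hat{\mathbb E}(H-B)_+ .$$

Equivalently,

$$\hat{\mathbb E}(B-H)_+\ge2\,\hat{\mathbb E}(H-B)_+ . \tag{7}$$

*Change of measure.* Run the two policies one after the other. Let $S$ be the set of at most $s$ constraints that they evaluate, and put $y=y_S$.

For each possible sequence of evaluations, both the event that it occurs and the value of $B-H$ on that event are determined by the corresponding scores. So the likelihood ratio of the two models on this run is the ratio of their densities at $J_S$. By the Gaussian density formula, its logarithm has absolute value $O\big(\eta(s+|y|^2)\big)$. For small $c_3$, the ratio lies in $[2^{-1/2},2^{1/2}]$ whenever $|y|\le R$.

*Tails.* Every $\theta\in S$ satisfies $|J_\theta-\mu_\theta|\le\sigma|y|$. Also $\mu_{\theta_0}\ge\max_\theta\mu_\theta-2\eta\sigma$. Both $B$ and $H$ are observed scores that are at least $J_{\theta_0}$, so

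$$|B-H|\le2\sigma(|y|+1).$$

Under the true model, $|y|^2$ is the sum of the squared standardized innovations of at most $s$ observations. It is therefore stochastically at most $\chi^2_s$. The same argument under the estimated model shows that $|y|$ is stochastically at most $2\chi_s+1$. For large $C_3$, Cauchy–Schwarz and the chi-square tail bound show that $|B-H|\mathbf 1_{|y|>R}$ has expectation at most $\varepsilon\sigma/2$ under either model.

Combining these estimates with (7),

$$\mathbb E(B-H)\ \ge\ 2^{-1/2}\,\hat{\mathbb E}(B-H)_+-2^{1/2}\,\hat{\mathbb E}(H-B)_+-\varepsilon\sigma\ \ge\ -\varepsilon\sigma .$$

Hence $\mathbb EB\ge V_K-\varepsilon\sigma$. ∎
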